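\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,bm,geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\as}{\overset{a.s.}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\blam}{\bm{\lambda}}

\begin{document}

\begin{center}
\textbf{\Large Quasi Maximum-Likelihood Asymptotics \\
for Dynamic Panel Data Models: A Short Proof}

\bigskip\bigskip

Claude. Autonomous unpublished manuscript

\bigskip
\end{center}

\begin{abstract}
This paper gives a short proof that Gaussian quasi maximum-likelihood (QML) estimators of a $p$th-order dynamic panel data model are strongly consistent and asymptotically normal, a result due to Phillips (2017). The proof rests on two facts: the quasi log-likelihood is affine in a single sample moment matrix, and the map from outcomes to residuals has determinant one. It requires no solution of the difference equation, no formula for the score or the Hessian, and no uniform law of large numbers. One argument serves for both levels and differences, and one of the original conditions turns out to be unnecessary. As a by-product, the paper shows that the maximization need not be confined to a neighborhood of the true parameter.
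\end{abstract}

\section{Introduction}

A Gaussian likelihood can yield good estimates of a dynamic panel data model even when the data are far from Gaussian. Results of this kind were obtained by Binder et al.\ (2005) for panel vector autoregressions and by Kruiniger (2013) for the first-order autoregression. Phillips (2017), building on Phillips (2010), treated a model with $p$ lags, additional regressors, an unrestricted error variance-covariance matrix, and individuals who are independent but not identically distributed. His main result, stated as his Theorems 1 and 2, is that the quasi maximum-likelihood (QML) estimator in levels is strongly consistent and asymptotically normal. His Theorems 3 and 4 reach the same conclusions for a differenced estimator of the type proposed by Hsiao et al.\ (2002).

Phillips's proof, the only one I know of for these theorems, uses eight lemmas. To show that the score has mean zero, it solves the difference equation in powers of a companion matrix, once for levels and again for differences. It then writes out the Hessian, and it proves uniform strong laws for the log-likelihood and for each of three blocks of the Hessian. General theorems on extremum estimators complete the argument.

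This paper removes those steps. The average quasi log-likelihood is a fixed smooth function of the parameters and of one sample moment matrix, and it is affine in that matrix. Hence the expectation and the limit of the log-likelihood, or of any of its derivatives, are found by substituting the population moment matrix. Once that is done, the inequality $\ln\kappa\leq\kappa-1$ shows that the true parameter is a global maximizer, so the expected score is zero and never has to be calculated. Beyond elementary calculus, linear algebra, and probability, the proof cites only Markov's strong law, Liapounov's central limit theorem, and the existence of a measurable maximizer on a compact set.

Each ingredient has a history. Bhargava and Sargan (1983) treated a short dynamic panel as a system of simultaneous equations, and the unit Jacobian of that system is explicit in Bai (2023) and Bai and Chen (2026). Viewing a QML estimator as a function of sample moments is the approach of Chamberlain (1982, 1984) and of covariance structure analysis (Browne 1984). Hayakawa and Yamagata (2026) take that approach to short panels with interactive effects, and they deduce consistency from local identification and convergence of the sample covariance matrix. The inequality is the Gaussian information inequality, whose role in QML estimation is explained by Gourieroux et al.\ (1984); see also Bai and Mones (2025). The subsequence argument used for consistency is in Jennrich (1969), and the linearization of the score goes back to Cram\'{e}r (1946). The contribution here is to show that Phillips's conditions, despite the heterogeneity they allow, give every individual the same block-diagonal moment matrix, and that these ideas then suffice to prove his theorems.

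Finally, the inequality gives more than the original theorems assert. Those theorems concern maximization over an unspecified neighborhood of the true parameter. Section \ref{global} shows that, under the same conditions, one may maximize over the whole parameter space. That section is not needed for the main proof. Throughout, limits are taken as $N\rightarrow\infty$ with $T$ fixed.

\section{Levels QML via Second Moments}\label{levels}

Suppose that
\begin{equation*}
y_{it}=\sum_{j=1}^{p}\delta_{0j}y_{i,t-j}+\bm{x}_{it}'\bm{\beta}_{0}+e_{it}
\qquad (t=1,\ldots,T,\ \ i=1,\ldots,N),
\end{equation*}
where $\bm{x}_{it}=(x_{it1},\ldots,x_{itK})'$. Collect the distinct regressors from $\bm{x}_{i1},\ldots,\bm{x}_{iT}$ in $\bm{x}_{i}$, arranged in the same way for every $i$. Put $\bm{y}_{i}=(y_{i1},\ldots,y_{iT})'$ and $\bm{z}_{i}=(\bm{x}_{i}',y_{i0},\ldots,y_{i,1-p})'$. The error may be correlated with $\bm{z}_{i}$, and levels QML allows for this through the linear projection
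\begin{equation}
e_{it}=\mu_{0}+\bm{z}_{i}'\bm{\theta}_{0}+u_{it},\qquad E(u_{it})=0,\quad E(\bm{z}_{i}u_{it})=\bm{0}. \label{lp}
\end{equation}
The coefficients are $\bm{\theta}_{0}=Var(\bm{z}_{i})^{-1}Cov(\bm{z}_{i},e_{it})$ and $\mu_{0}=E(e_{it})-E(\bm{z}_{i})'\bm{\theta}_{0}$. Under Condition C2 below, they are the same for all $i$ and $t$.

For $\bgam=(\bm{\delta}',\bm{\beta}',\mu,\bm{\theta}')'$, let $\bm{u}_{i}(\bgam)$ be the $T\times 1$ vector of residuals
\begin{equation*}
u_{it}(\bgam)=y_{it}-\sum_{j=1}^{p}\delta_{j}y_{i,t-j}-\bm{x}_{it}'\bm{\beta}-\mu-\bm{z}_{i}'\bm{\theta}.
\end{equation*}
At the true value $\bgam_{0}$ this vector is $\bm{u}_{i}=(u_{i1},\ldots,u_{iT})'$. Individual $i$ contributes
\begin{equation*}
l_{i}(\bpsi)=-\frac{T}{2}\ln(2\pi)-\frac{1}{2}\ln|\Omega|-\frac{1}{2}\bm{u}_{i}(\bgam)'\Omega^{-1}\bm{u}_{i}(\bgam)
\end{equation*}
to the quasi log-likelihood. The parameter $\bpsi=(\bgam',\vech(\Omega)')'$ ranges over the open convex set $\Psi$ on which $\Omega$ is positive definite. Its true value $\bpsi_{0}$ corresponds to $\bgam_{0}$ and $\Omega_{0}=E(\bm{u}_{i}\bm{u}_{i}')$. Write $L_{N}=N^{-1}\sum_{i}l_{i}$, and let $\bm{H}_{N}$ be the Hessian of $L_{N}$.

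Now set $\bm{q}_{i}=(1,\bm{z}_{i}')'$. Every variable subtracted from $y_{it}$ in the residual is either an earlier element of $\bm{y}_{i}$ or an element of $\bm{q}_{i}$. Thus
\begin{equation}
\bm{u}_{i}(\bgam)=\bm{B}(\bgam)\bm{y}_{i}-\bm{D}(\bgam)\bm{q}_{i}, \label{triangular}
\end{equation}
where $\bm{B}$ and $\bm{D}$ are nonrandom affine functions of $\bgam$, and $\bm{B}$ is lower triangular with ones on its diagonal. Nothing else about the dynamics will be used. Substituting $\bm{y}_{i}=\bm{B}(\bgam_{0})^{-1}[\bm{u}_{i}+\bm{D}(\bgam_{0})\bm{q}_{i}]$ gives
\begin{equation*}
\bm{u}_{i}(\bgam)=\bm{R}(\bgam)\bm{u}_{i}+\bm{G}(\bgam)\bm{q}_{i},
\end{equation*}
with $\bm{R}(\bgam)=\bm{B}(\bgam)\bm{B}(\bgam_{0})^{-1}$ and $\bm{G}(\bgam)=\bm{R}(\bgam)\bm{D}(\bgam_{0})-\bm{D}(\bgam)$. These matrices are also affine in $\bgam$, and
\begin{equation}
|\bm{R}(\bgam)|=1,\qquad \bm{R}(\bgam_{0})=\bm{I},\qquad \bm{G}(\bgam_{0})=\bm{0}. \label{RG}
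\end{equation}

Let $\bm{w}_{i}=(\bm{u}_{i}',\bm{q}_{i}')'$, $\bm{S}_{N}=N^{-1}\sum_{i}\bm{w}_{i}\bm{w}_{i}'$, and $\bm{A}=(\bm{R},\bm{G})$. For $\bpsi\in\Psi$ and symmetric $\bm{S}$, define
\begin{equation*}
F(\bpsi,\bm{S})=-\frac{T}{2}\ln(2\pi)-\frac{1}{2}\ln|\Omega|-\frac{1}{2}\tr\left[\Omega^{-1}\bm{A}(\bgam)\bm{S}\bm{A}(\bgam)'\right].
\end{equation*}
Since $\bm{u}_{i}(\bgam)=\bm{A}(\bgam)\bm{w}_{i}$, we have
\begin{equation}
l_{i}(\bpsi)=F(\bpsi,\bm{w}_{i}\bm{w}_{i}'),\qquad L_{N}(\bpsi)=F(\bpsi,\bm{S}_{N}). \label{LF}
\end{equation}
The function $F$ is smooth, and it is affine in $\bm{S}$. Its gradient $F_{\psi}$ and Hessian $F_{\psi\psi}$ with respect to $\bpsi$ are therefore jointly continuous and affine in $\bm{S}$. The one calculation the proof needs is the following.

\bigskip

\noindent\textbf{Lemma 1}. Let $\bm{S}_{0}=\diag(\Omega_{0},\bm{Q})$, with both blocks positive definite, and let $L(\bpsi)=F(\bpsi,\bm{S}_{0})$. For $\bpsi\in\Psi$, let $\kappa_{1},\ldots,\kappa_{T}>0$ be the eigenvalues of $\Omega^{-1/2}\bm{R}\Omega_{0}\bm{R}'\Omega^{-1/2}$. Then, with $\bm{R}$ and $\bm{G}$ evaluated at $\bgam$,
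\begin{equation}
2\left[L(\bpsi_{0})-L(\bpsi)\right]=\sum_{t=1}^{T}(\kappa_{t}-1-\ln\kappa_{t})+\tr\left(\Omega^{-1}\bm{G}\bm{Q}\bm{G}'\right)\geq 0. \label{gap}
\end{equation}

\noindent\textbf{Proof}. See Appendix A.

\bigskip

The next two theorems are Theorems 1 and 2 of Phillips (2017), with his labels for the conditions. His Condition C4, which asks that cross-sectional averages of the second moments of the data converge, is omitted because the proof does not need it.

\bigskip

\noindent\textbf{Theorem 1}. Suppose that:
\begin{description}
\item[C1:] for some $\epsilon>0$, the moments $E|y_{it}|^{2+\epsilon}$ and $E|x_{itk}|^{2+\epsilon}$, including those of the initial values, are bounded over $i$, $t$, and $k$;
\item[C2:] none of $E(\bm{z}_{i})$, $Var(\bm{z}_{i})$, $E(e_{it})$, and $E(\bm{z}_{i}e_{it})$ varies with $i$ or with $t\geq 1$, and $Var(\bm{z}_{i})$ is positive definite;
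\item[C3:] $E(\bm{u}_{i}\bm{u}_{i}')$ is the same positive definite matrix $\Omega_{0}$ for every $i$; and
\item[C5:] the observations $(\bm{z}_{i}',\bm{y}_{i}')'$ are independent across $i$.
\end{description}
Then $E[\partial L_{N}(\bpsi_{0})/\partial\bpsi]=\bm{0}$. The matrix $\bm{H}(\bpsi)=E[\bm{H}_{N}(\bpsi)]$ is finite and does not depend on $N$, and $\bm{H}_{N}(\bpsi)\as\bm{H}(\bpsi)$. If in addition $\bm{H}_{0}=\bm{H}(\bpsi_{0})$ is negative definite, then $\bpsi_{0}$ has a compact neighborhood $\overline{\Psi}\subset\Psi$ on which $L_{N}$ has a measurable maximizer $\widehat{\bpsi}$, and $\widehat{\bpsi}\as\bpsi_{0}$.

\bigskip

\noindent\textbf{Proof}. See Appendix B.

\bigskip

\noindent\textbf{Theorem 2}. Let C2, C3, and C5 hold, let $\bm{H}_{0}$ be negative definite, and write $\bm{s}_{i}=\partial l_{i}(\bpsi_{0})/\partial\bpsi$. Suppose also that:
\begin{description}
\item[C1$'$:] C1 holds with $4+\epsilon$ in place of $2+\epsilon$; and
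\item[C6:] $N^{-1}\sum_{i}E(\bm{s}_{i}\bm{s}_{i}')$ converges to a positive definite matrix $\mathcal{I}_{0}$.
\end{description}
Then the estimator of Theorem 1 satisfies $\sqrt{N}(\widehat{\bpsi}-\bpsi_{0})\dto\mathcal{N}(\bm{0},\bm{H}_{0}^{-1}\mathcal{I}_{0}\bm{H}_{0}^{-1})$.

\bigskip

\noindent\textbf{Proof}. See Appendix C.

\bigskip

It is easy to see why C4 is redundant. Conditions C2 and C3 make $E(\bm{w}_{i}\bm{w}_{i}')$ the same for all $i$, and the data are a fixed linear function of $\bm{w}_{i}$. So the averages in C4 are constant in $N$. Higher moments and conditional variances may still differ across individuals. Also, $\bm{B}(\bgam_{0})$ is invertible whatever the value of $\bm{\delta}_{0}$, so no stability condition enters the argument.

\section{Differenced QML}\label{differenced}

Differenced QML fits a system for $\widetilde{\bm{y}}_{i}=(\Delta y_{i,2-p},\ldots,\Delta y_{iT})'$, where $\Delta$ denotes the first difference. The first $p$ elements are projected on $1$ and $\bm{x}_{i}$, and the others follow the differenced model. The residual vector $\widetilde{\bm{u}}_{i}(\bm{\eta})$ thus has the $T+p-1$ elements
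\begin{equation}
\widetilde{u}_{it}(\bm{\eta})=
\begin{cases}
\Delta y_{it}-\mu_{t+p-1}-\bm{x}_{i}'\bm{\theta}_{t+p-1} & (t=2-p,\ldots,1),\\[4pt]
\Delta y_{it}-\sum_{j=1}^{p}\delta_{j}\Delta y_{i,t-j}-\Delta\bm{x}_{it}'\bm{\beta} & (t=2,\ldots,T),
\end{cases} \label{diff}
\end{equation}
where $\bm{\eta}=(\bm{\delta}',\bm{\beta}',\mu_{1},\bm{\theta}_{1}',\ldots,\mu_{p},\bm{\theta}_{p}')'$. The true value $\bm{\eta}_{0}$ consists of $\bm{\delta}_{0}$, $\bm{\beta}_{0}$, and the projection coefficients. Write $\widetilde{\bm{u}}_{i}=\widetilde{\bm{u}}_{i}(\bm{\eta}_{0})$. Define $\widetilde{l}_{i}$, $\widetilde{L}_{N}$, $\widetilde{\bm{H}}_{N}$, and $\widetilde{\bm{s}}_{i}$ as in Section \ref{levels}, using these residuals, the dimension $T+p-1$, and a positive definite matrix $\Upsilon$ in place of $\Omega$. The parameter is now $\blam=(\bm{\eta}',\vech(\Upsilon)')'$, and its range is denoted by $\Lambda$.

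\bigskip

\noindent\textbf{Theorem 3}. Let C1 and C5 hold, and suppose that:
\begin{description}
\item[C2$'$:] $E(\bm{x}_{i})$ and $Var(\bm{x}_{i})$ do not vary with $i$, and the latter is positive definite; $E(\Delta y_{it})$ and $E(\bm{x}_{i}\Delta y_{it})$ do not vary with $i$ for $2-p\leq t\leq 1$; and $Cov(\bm{x}_{i},\Delta e_{it})=\bm{0}$ and $E(\Delta e_{it})=0$ for $t\geq 2$;
\item[C3$'$:] $E(\widetilde{\bm{u}}_{i}\widetilde{\bm{u}}_{i}')$ is the same positive definite matrix $\Upsilon_{0}$ for every $i$.
\end{description}
Let $\blam_{0}$ correspond to $\bm{\eta}_{0}$ and $\Upsilon_{0}$. Then $E[\partial\widetilde{L}_{N}(\blam_{0})/\partial\blam]=\bm{0}$. The matrix $\widetilde{\bm{H}}(\blam)=E[\widetilde{\bm{H}}_{N}(\blam)]$ is finite and does not depend on $N$, and $\widetilde{\bm{H}}_{N}(\blam)\as\widetilde{\bm{H}}(\blam)$. If in addition $\widetilde{\bm{H}}_{0}=\widetilde{\bm{H}}(\blam_{0})$ is negative definite, then $\blam_{0}$ has a compact neighborhood $\overline{\Lambda}\subset\Lambda$ on which $\widetilde{L}_{N}$ has a measurable maximizer $\widehat{\blam}$, and $\widehat{\blam}\as\blam_{0}$.

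\bigskip

\noindent\textbf{Theorem 4}. Let C1$'$--C3$'$ and C5 hold, let $\widetilde{\bm{H}}_{0}$ be negative definite, and suppose that:
\begin{description}
\item[C6$'$:] $N^{-1}\sum_{i}E(\widetilde{\bm{s}}_{i}\widetilde{\bm{s}}_{i}')$ converges to a positive definite matrix $\widetilde{\mathcal{I}}_{0}$.
\end{description}
Then the estimator of Theorem 3 satisfies $\sqrt{N}(\widehat{\blam}-\blam_{0})\dto\mathcal{N}(\bm{0},\widetilde{\bm{H}}_{0}^{-1}\widetilde{\mathcal{I}}_{0}\widetilde{\bm{H}}_{0}^{-1})$.

\bigskip

\noindent\textbf{Proof}. Appendix D proves both theorems.

\bigskip

The requirement $E(\Delta e_{it})=0$ is not printed in Phillips's Condition C2$'$. It is used tacitly in the proof of his Lemma D.1, where uncorrelated variables are taken to be orthogonal, and it holds whenever $E(e_{it})$ is constant over time, as in C2.

Without it Theorem 3 is false. Take $p=K=1$, $T=2$, and $\delta_{0}=\beta_{0}=0$, and let $x_{i1}$, $x_{i2}-1$, $y_{i0}$, $\Delta y_{i1}$, and $\Delta y_{i2}-1$ $(i\geq 1)$ be independent standard normal variables. All of the other conditions hold, as does C4, with $\widetilde{\bm{u}}_{i}=(\Delta y_{i1},\Delta y_{i2})'$ and $\Upsilon_{0}=\diag(1,2)$. But the expected score for $\beta$ is $E(\Delta x_{i2}\Delta y_{i2})/2=1/2$.

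\section{Unrestricted Maximization}\label{global}

The neighborhood in Theorem 1 depends on unknown parameters, so the theorem does not say whether the highest value of the quasi log-likelihood gives a consistent estimate. Because Eq.\ (\ref{gap}) holds on all of $\Psi$, it can be used to show that it does.

\bigskip

\noindent\textbf{Theorem 5}. Let C1, C2, C3, and C5 hold, and let $\bm{H}_{0}$ be negative definite. Then, with probability one, every sequence $\bpsi_{N}\in\Psi$ with $L_{N}(\bpsi_{N})\geq L_{N}(\bpsi_{0})$ converges to $\bpsi_{0}$. Moreover, with probability one, the maximizers of $L_{N}$ over $\Psi$ are exactly its maximizers over $\overline{\Psi}$ for all large $N$. The same holds for differenced QML under the conditions of Theorem 3 when $\widetilde{\bm{H}}_{0}$ is negative definite.

\bigskip

\noindent\textbf{Proof}. See Appendix E.

\bigskip

A local condition has a global consequence here because $\bm{G}$ is affine. The same phenomenon is familiar from the identification of simultaneous equations under linear restrictions (see Rothenberg 1971).

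\section{Conclusions}

This paper derived the large $N$, fixed $T$ behavior of levels and differenced QML estimators from the convergence of one sample moment matrix and from one inequality. The lag structure entered only through the triangular form of the residuals, which is why the order of the autoregression and the choice between levels and differences made no difference to the proof. The argument also showed that Condition C4 can be dropped and that the maximization can be carried out over the entire parameter space.

\section*{Appendix A: Lemma 1 Proof}

Because $\bm{S}_{0}$ is block diagonal, $\bm{A}\bm{S}_{0}\bm{A}'=\bm{R}\Omega_{0}\bm{R}'+\bm{G}\bm{Q}\bm{G}'$. By (\ref{RG}), this matrix equals $\Omega_{0}$ at $\bgam_{0}$. Hence
\begin{equation*}
2\left[L(\bpsi_{0})-L(\bpsi)\right]=\sum_{t}\kappa_{t}-T-\ln\frac{|\Omega_{0}|}{|\Omega|}+\tr\left(\Omega^{-1}\bm{G}\bm{Q}\bm{G}'\right).
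\end{equation*}
Since $|\bm{R}|=1$, we have $|\Omega_{0}|/|\Omega|=\prod_{t}\kappa_{t}$, which gives the equality in (\ref{gap}). Each term there is nonnegative, because $\ln\kappa\leq\kappa-1$ and $\Omega^{-1/2}\bm{G}\bm{Q}\bm{G}'\Omega^{-1/2}$ is positive semidefinite. \hfill$\square$

\section*{Appendix B: Theorem 1 Proof}

Two standard results are used.
\begin{description}
\item[Markov's strong law] (White 2001, Corollary 3.9). If the random variables $\xi_{i}$ are independent and $\sup_{i}E|\xi_{i}|^{r}<\infty$ for some $r>1$, then $N^{-1}\sum_{i}[\xi_{i}-E(\xi_{i})]\as 0$.
\item[Measurable maximizers] (Jennrich 1969, Lemma 2). A real function that is measurable in the data and continuous in a parameter ranging over a compact Euclidean set has a maximizer that is a measurable function of the data.
\end{description}

\textit{The moment matrix.} By C2, the matrix $\bm{Q}=E(\bm{q}_{i}\bm{q}_{i}')$ does not depend on $i$, and it is positive definite because $Var(\bm{z}_{i})$ is. By (\ref{lp}), $E(\bm{u}_{i}\bm{q}_{i}')=\bm{0}$. So C3 gives $E(\bm{w}_{i}\bm{w}_{i}')=\diag(\Omega_{0},\bm{Q})=\bm{S}_{0}$ for every $i$. Moreover, $\bm{w}_{i}$ is a fixed affine function of $(\bm{z}_{i},\bm{y}_{i})$. The matrices $\bm{w}_{i}\bm{w}_{i}'$ are therefore independent by C5. Their elements are at most $\|\bm{w}_{i}\|^{2}$ in absolute value, so by C1 they have bounded moments of order $1+\epsilon/2$. Thus
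\begin{equation}
E(\bm{S}_{N})=\bm{S}_{0},\qquad \bm{S}_{N}\as\bm{S}_{0}. \label{SN}
\end{equation}

\textit{The score and the Hessian.} Recall that $F_{\psi}$ and $F_{\psi\psi}$ are affine in $\bm{S}$. Hence (\ref{LF}) and (\ref{SN}) give
\begin{equation*}
E\left[\partial L_{N}(\bpsi)/\partial\bpsi\right]=F_{\psi}(\bpsi,\bm{S}_{0}),\qquad
E\left[\bm{H}_{N}(\bpsi)\right]=F_{\psi\psi}(\bpsi,\bm{S}_{0})=\bm{H}(\bpsi),
\end{equation*}
as well as $\bm{H}_{N}(\bpsi)\as\bm{H}(\bpsi)$. These two expectations are the gradient and the Hessian of $L$. By Lemma 1, $\bpsi_{0}$ maximizes $L$ on the open set $\Psi$, so
\begin{equation}
F_{\psi}(\bpsi_{0},\bm{S}_{0})=\bm{0}. \label{score}
\end{equation}

\textit{Convergence.} Suppose $\bm{H}_{0}$ is negative definite. By the second-derivative test, $\bpsi_{0}$ is the only maximizer of $L$ on some closed ball $\overline{\Psi}\subset\Psi$ centered at $\bpsi_{0}$. Let $\widehat{\bpsi}$ be a measurable maximizer of $L_{N}$ on this ball, so that
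\begin{equation*}
F(\widehat{\bpsi},\bm{S}_{N})\geq F(\bpsi_{0},\bm{S}_{N}).
\end{equation*}
Fix a realization for which $\bm{S}_{N}\rightarrow\bm{S}_{0}$. If $\widehat{\bpsi}\rightarrow\bpsi^{\ast}$ along a subsequence, the continuity of $F$ gives $L(\bpsi^{\ast})\geq L(\bpsi_{0})$, and hence $\bpsi^{\ast}=\bpsi_{0}$. Since $\overline{\Psi}$ is compact, $\widehat{\bpsi}\rightarrow\bpsi_{0}$. \hfill$\square$

\section*{Appendix C: Theorem 2 Proof}

One more standard result is needed.
\begin{description}
\item[Liapounov's theorem] (White 2001, Theorem 5.10, with the Cram\'{e}r--Wold device). Let the random vectors $\bm{\xi}_{i}$ be independent with mean zero, and let $\sup_{i}E\|\bm{\xi}_{i}\|^{r}<\infty$ for some $r>2$. If $N^{-1}\sum_{i}E(\bm{\xi}_{i}\bm{\xi}_{i}')$ has a positive definite limit $\bm{V}$, then $N^{-1/2}\sum_{i}\bm{\xi}_{i}\dto\mathcal{N}(\bm{0},\bm{V})$.
\end{description}

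By (\ref{LF}), the score $\bm{s}_{i}=F_{\psi}(\bpsi_{0},\bm{w}_{i}\bm{w}_{i}')$ is a fixed affine function of $\bm{w}_{i}\bm{w}_{i}'$. The scores are therefore independent, they have mean zero by (\ref{score}), and they have bounded moments of order $2+\epsilon/2$ by C1$'$. Given C6, it follows that $N^{-1/2}\sum_{i}\bm{s}_{i}\dto\mathcal{N}(\bm{0},\mathcal{I}_{0})$.

Since C1$'$ implies C1, we have $(\widehat{\bpsi},\bm{S}_{N})\as(\bpsi_{0},\bm{S}_{0})$. The continuity of $F_{\psi\psi}$ at that point gives
\begin{equation*}
\overline{\bm{H}}_{N}=\int_{0}^{1}F_{\psi\psi}\bigl(\bpsi_{0}+\tau(\widehat{\bpsi}-\bpsi_{0}),\bm{S}_{N}\bigr)\,d\tau\as\bm{H}_{0}.
\end{equation*}
So, almost surely, for all large $N$ the matrix $\overline{\bm{H}}_{N}$ is nonsingular and $\widehat{\bpsi}$ is interior to $\overline{\Psi}$. For such $N$, the first-order condition and the fundamental theorem of calculus give
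\begin{equation*}
\bm{0}=F_{\psi}(\widehat{\bpsi},\bm{S}_{N})=N^{-1}\sum_{i}\bm{s}_{i}+\overline{\bm{H}}_{N}(\widehat{\bpsi}-\bpsi_{0}).
\end{equation*}
Thus $\sqrt{N}(\widehat{\bpsi}-\bpsi_{0})=-\overline{\bm{H}}_{N}^{-1}N^{-1/2}\sum_{i}\bm{s}_{i}$ with probability tending to one, and Slutsky's theorem completes the proof. \hfill$\square$

\section*{Appendix D: Proof of Theorems 3 and 4}

Appendices A through C use only three properties of the levels model: the residuals have the form (\ref{triangular}); the vector $\bm{w}_{i}$ is a fixed affine function of $(\bm{z}_{i},\bm{y}_{i})$; and $E(\bm{w}_{i}\bm{w}_{i}')=\diag(\Omega_{0},\bm{Q})$ for every $i$, with both blocks positive definite.

For the differenced system, take $\bm{q}_{i}=(1,\bm{x}_{i}')'$ and $\bm{w}_{i}=(\widetilde{\bm{u}}_{i}',\bm{q}_{i}')'$. Every variable subtracted from $\Delta y_{it}$ in (\ref{diff}) is an earlier element of $\widetilde{\bm{y}}_{i}$ or a linear function of $\bm{q}_{i}$. This gives the first property, with $\widetilde{\bm{y}}_{i}$ in place of $\bm{y}_{i}$. By C2$'$, the projection coefficients do not depend on $i$, which gives the second.

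As for the third, the first $p$ elements of $\widetilde{\bm{u}}_{i}$ are projection residuals, so they are orthogonal to $\bm{q}_{i}$. The remaining elements are the $\Delta e_{it}$, which are orthogonal to $\bm{q}_{i}$ by C2$'$. The diagonal blocks $\Upsilon_{0}$ and $E(\bm{q}_{i}\bm{q}_{i}')$ are positive definite and free of $i$ by C3$'$ and C2$'$. The proofs of Theorems 1 and 2 therefore apply, with $T+p-1$ in place of $T$ and C6$'$ in place of C6. \hfill$\square$

\section*{Appendix E: Theorem 5 Proof}

Below, $\|\cdot\|$ is the Euclidean norm of a vector or matrix, $\preceq$ is the positive semidefinite order, and $c_{1}$, $c_{2}$, and $c_{3}$ are positive constants.

The map $\bm{h}\mapsto\bm{G}(\bgam_{0}+\bm{h})$ is linear. Suppose it vanishes at some $\bm{h}\neq\bm{0}$. Then $\bgam=\bgam_{0}+\tau\bm{h}$ and $\Omega=\bm{R}(\bgam)\Omega_{0}\bm{R}(\bgam)'$ define a smooth curve in $\Psi$ that passes through $\bpsi_{0}$ at $\tau=0$ with some velocity $\bm{v}\neq\bm{0}$. By (\ref{gap}), $L$ is constant on this curve. Differentiating twice at $\tau=0$ and using (\ref{score}) gives $\bm{v}'\bm{H}_{0}\bm{v}=0$, a contradiction. So the map is injective, and
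\begin{equation}
\|\bm{G}(\bgam)\|\geq c_{1}\|\bgam-\bgam_{0}\|\qquad\text{for all }\bgam. \label{rank}
\end{equation}

Fix a realization for which $\bm{S}_{N}\rightarrow\bm{S}_{0}$. Let $\bpsi_{N}$, with components $\bgam_{N}$ and $\Omega_{N}$, satisfy $L_{N}(\bpsi_{N})\geq L_{N}(\bpsi_{0})$. The smallest eigenvalue $a_{N}$ of $\bm{S}_{0}^{-1/2}\bm{S}_{N}\bm{S}_{0}^{-1/2}$ tends to one, and $a_{N}\bm{S}_{0}\preceq\bm{S}_{N}$. For large $N$, let $\bpsi_{N}^{\ast}$ have components $\bgam_{N}$ and $\Omega_{N}^{\ast}=\Omega_{N}/a_{N}$. Since $F$ is nonincreasing in $\bm{S}$ for the order $\preceq$,
\begin{equation*}
F(\bpsi_{0},\bm{S}_{N})\leq F(\bpsi_{N},\bm{S}_{N})\leq F(\bpsi_{N},a_{N}\bm{S}_{0})=L(\bpsi_{N}^{\ast})-\frac{T}{2}\ln a_{N}.
\end{equation*}
The left side tends to $L(\bpsi_{0})$, which is the maximum of $L$. So $L(\bpsi_{N}^{\ast})\rightarrow L(\bpsi_{0})$, and every term in (\ref{gap}), evaluated at $\bpsi_{N}^{\ast}$, tends to zero.

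In particular, all of the $\kappa_{t}$ tend to one. With $\bm{V}_{N}=\bm{R}(\bgam_{N})\Omega_{0}\bm{R}(\bgam_{N})'$, this means that
\begin{equation}
(1-\epsilon_{N})\bm{V}_{N}\preceq\Omega_{N}^{\ast}\preceq(1+\epsilon_{N})\bm{V}_{N}\qquad\text{for some }\epsilon_{N}\rightarrow 0. \label{sandwich}
\end{equation}
Put $d_{N}=\|\bgam_{N}-\bgam_{0}\|$. Because $\bm{R}$ is affine, (\ref{sandwich}) bounds the eigenvalues of $\Omega_{N}^{\ast}$ by $c_{2}(1+d_{N}^{2})$. By (\ref{rank}) and the positive definiteness of $\bm{Q}$, the trace term in (\ref{gap}) is then at least $c_{3}d_{N}^{2}/(1+d_{N}^{2})$. Hence $d_{N}\rightarrow 0$ and $\bm{V}_{N}\rightarrow\Omega_{0}$, and (\ref{sandwich}) gives $\Omega_{N}=a_{N}\Omega_{N}^{\ast}\rightarrow\Omega_{0}$. This proves $\bpsi_{N}\rightarrow\bpsi_{0}$.

It follows that, for all large $N$, we have $L_{N}(\bpsi)<L_{N}(\bpsi_{0})$ at every $\bpsi\in\Psi$ outside $\overline{\Psi}$. Otherwise, choosing a violating point whenever there is one, and $\bpsi_{0}$ when there is none, would contradict what was just proved. So the maximizers over $\Psi$ and over $\overline{\Psi}$ eventually coincide. Only the three properties listed in Appendix D were used, so the proof covers differenced QML too. \hfill$\square$

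\bigskip\bigskip

\noindent\textbf{\Large References:}

\begin{description}
\item Bai, J. (2023). Efficiency of QMLE for dynamic panel data models with interactive effects. arXiv:2312.07881.

\item Bai, J., Chen, J. C. (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.

\item Bai, J., Mones, P. (2025). Global identification of dynamic panel models with interactive effects. arXiv:2504.14354.

\item Bhargava, A., Sargan, J. D. (1983). Estimating dynamic random effects models from panel data covering short time periods. \textit{Econometrica} 51, 1635--1659.

\item Binder, M., Hsiao, C., Pesaran, M. H. (2005). Estimation and inference in short panel vector autoregressions with unit roots and cointegration. \textit{Econometric Theory} 21, 795--837.

\item Browne, M. W. (1984). Asymptotically distribution-free methods for the analysis of covariance structures. \textit{British Journal of Mathematical and Statistical Psychology} 37, 62--83.

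\item Chamberlain, G. (1982). Multivariate regression models for panel data. \textit{Journal of Econometrics} 18, 5--46.

\item Chamberlain, G. (1984). Panel data. In: Griliches, Z., Intriligator, M. D. (eds.), \textit{Handbook of Econometrics}, Vol. 2. Amsterdam: North Holland, pp. 1247--1318.

\item Cram\'{e}r, H. (1946). \textit{Mathematical Methods of Statistics}. Princeton, NJ: Princeton University Press.

\item Gourieroux, C., Monfort, A., Trognon, A. (1984). Pseudo maximum likelihood methods: Theory. \textit{Econometrica} 52, 681--700.

\item Hayakawa, K., Yamagata, T. (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.

\item Hsiao, C., Pesaran, M. H., Tahmiscioglu, A. K. (2002). Maximum likelihood estimation of fixed effects dynamic panel data models covering short time periods. \textit{Journal of Econometrics} 109, 107--150.

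\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. \textit{Annals of Mathematical Statistics} 40, 633--643.

\item Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. \textit{Journal of Econometrics} 173, 175--188.

\item Phillips, R. F. (2010). Iterated feasible generalized least-squares estimation of augmented dynamic panel data models. \textit{Journal of Business \& Economic Statistics} 28, 410--422.

\item Phillips, R. F. (2017). Quasi maximum-likelihood estimation of dynamic panel data models. arXiv:1702.00662.

\item Rothenberg, T. J. (1971). Identification in parametric models. \textit{Econometrica} 39, 577--591.

\item White, H. (2001). \textit{Asymptotic Theory for Econometricians}, revised ed. New York, NY: Academic Press.
\end{description}

\end{document}
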